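# Faster Exact Algorithms for Robust Combinatorial Optimization with Locally Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under locally budgeted uncertainty, the items of a combinatorial problem are divided into $K$ regions, each with its own deviation budget. Goerigk and Lendl reduced the robust problem to $2^K$ nominal problems and conjectured that the base 2 can be lowered for some problems.

We lower it for a broad class of problems whenever feasible solutions contain $O(K)$ uncertain items. Shortest path, spanning tree and representative selection can then be solved in time $O^*((2-\varepsilon)^K)$ for arbitrarily large costs. With an additional factor equal to the largest input number, the same bound holds for every tractable nominal problem described by a polynomial-size algebraic branching program.

For costs polynomial in $K$, we use the recent subexponential algorithms for counting satisfying assignments to reach time $O^*(2^{\varepsilon K})$ for every $\varepsilon>0$. This holds for spanning tree and representative selection in the same range, and for shortest path, minimum cut and perfect matching on $O(K)$ edges.

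## 1 Introduction

Let $\mathcal X\subseteq\{0,1\}^n$ be the feasible set of a nominal problem $\min_{x\in\mathcal X}c^tx$. If the cost vector is only known to lie in a set $\mathcal U$, the robust problem asks for
$$\mathrm{OPT}=\min_{x\in\mathcal X}\max_{c\in\mathcal U}c^tx .$$
Bertsimas and Sim [3] showed that a single budget on the deviations preserves tractability, and Poss [23] extended this to a fixed number of knapsack constraints. Goerigk and Lendl [12] partition $[n]$ into regions $P_1,\dots,P_K$ and study
$$\mathcal U=\Big\{\underline c+\delta:\ 0\le\delta_i\le d_i\ \ \forall i\in[n],\ \ \sum_{i\in P_j}\delta_i\le\Gamma_j\ \ \forall j\in[K]\Big\}.$$
Their main theorem solves this problem through $2^K$ nominal problems. They exclude time $O^*(2^{o(K)})$ under the exponential time hypothesis (ETH), conjecture that the base 2 can be improved for some problems, and ask whether a meta-algorithm can do so. We know of no later improvement of their theorem.

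The closest results concern satisfiability. Exhaustive search has been beaten for sparse Max-SAT [10] and for constraints of bounded degree [1], which covers special cases of representative selection. Nagao, Seto and Teruyama [21] beat it for branching programs in which every path reads each variable a bounded number of times. Their setting has no costs, and their condition fails for the walks of a graph with cycles.

In October 2026, ETH was refuted in two preprints [8, 22], and a counting version followed [24]. Kundu et al. [16] study how such algorithms transfer to other problems. To obtain time $2^{\varepsilon K}$ from them, we need encodings with $O(K)$ variables. Dense instances, large costs and connectivity constraints all obstruct the obvious encodings.

To describe our results, assume that all data are nonnegative integers, and let $W\ge1$ bound all $\underline c_i+d_i$ and $\Gamma_j$. Call item $i$ *uncertain* if $d_i>0$, and let $r$ be the largest number of uncertain items in a feasible solution. We consider instances with $r\le\Delta K$, or more restrictively $n\le\Delta K$, for an arbitrary fixed integer $\Delta\ge1$. For paths, trees and matchings, the first condition holds on every graph with at most $\Delta K$ vertices, however dense. Both conditions hold with $\Delta=3$ for the APX-hard instances of [12, Theorem 2] and for the road network studied there.

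Section 2.1 sets up notation. Section 2.2 replaces $2^K$ by $2^{\varepsilon K}$, for every $\varepsilon>0$, when $W$ is polynomial in $K$. For $n\le\Delta K$ this is a fairly direct transfer of [24], and a sparsification lemma for matroids extends it to $r\le\Delta K$ for spanning trees and representative selection. The later sections do not use the refutation of ETH. Section 2.3 lowers the base for shortest path, representative selection and spanning tree with arbitrary costs. Section 2.4 gives a meta-algorithm that also covers matchings, arborescences and linear matroid intersection. Section 3 discusses the limits of these results.

## 2 Theoretical Results

### 2.1 A Formulation over Sets of Regions

We assume that the nominal problem is feasible and solvable in polynomial time. The notation $O^*$ hides polynomials in the input length, whose degree may depend on the fixed constants. Since [12] handles bounded $K$, we may take $K$ sufficiently large. We write $H$ for binary entropy and use $\sum_{i\le\gamma K}\binom Ki\le2^{H(\gamma)K}$ for $\gamma\le1/2$.

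The worst-case cost of $x$ is $\underline c^tx+\sum_j\min\{\Gamma_j,\sum_{i\in P_j}d_ix_i\}$. For $S\subseteq[K]$, let $c^S_i=\underline c_i$ if the region of $i$ belongs to $S$, and $c^S_i=\underline c_i+d_i$ otherwise. With $\Gamma(S)=\sum_{j\in S}\Gamma_j$, the decomposition of [12] reads
$$\mathrm{OPT}=\min_{S\subseteq[K]}F(S),\qquad F(S)=\Gamma(S)+\min_{x\in\mathcal X}(c^S)^tx. \tag{1}$$
If $S$ minimizes $F$, then every nominal optimum for $c^S$ is a robust optimum.

For the analysis, fix an inclusion-minimal minimizer $S^*$ and a nominal optimum $x^*$ for $c^{S^*}$, and put $\sigma=|S^*|$. By minimality, each region in $S^*$ contains an uncertain item of $x^*$.

**Lemma 1.** *A robust optimum can be found from $K+1$ computations of the optimal value, on instances in which some budgets are increased by one.*

*Proof.* For $j=1,\dots,K$, increase $\Gamma_j$ by one. Keep the increase if the optimal value is unchanged. Otherwise undo it and record $j$. The family of minimizers of $F$ only shrinks and remains nonempty. At the end, every minimizer contains the recorded regions and avoids all others. One nominal problem now gives the solution. ∎

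It therefore suffices to compute OPT. Each randomized algorithm below returns an upper bound on OPT, possibly $\infty$, that is tight with at least constant probability. Repetition makes the error probability exponentially small.

### 2.2 Polynomially Bounded Costs

#### 2.2.1 Sparsification for Matroids

Let $\mathcal X$ be the set of bases of a matroid. Examples are spanning trees and representative selection, where a prescribed number of items is chosen from each class of a partition.

Give each item the cost $\underline c_i+d_i$, and give each uncertain item a parallel *copy* of cost $\underline c_i$. Order all elements by cost, breaking ties once and for all. Let $B(S)$ be the greedy basis when the original items and the copies from regions in $S$ are available. Then $F(S)=\Gamma(S)+c(B(S))$. For $j\notin Z$, let $Q_j(Z)$ be the set of copies from region $j$ in $B(Z\cup\{j\})$.

The next lemma adapts the sampling lemma of Karger, Klein and Tarjan [15], with Chan's proof [7], to regions.

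**Lemma 2.** *Let $Z\subseteq S\subseteq[K]$.*

1. *We have $B(S)\subseteq B(Z)\cup\bigcup_{j\in S\setminus Z}Q_j(Z)$, and $Q_j(S)\subseteq Q_j(Z)$ for $j\notin S$.*
2. *If $Z$ is a uniformly random subset of $S$ of size $z<|S|$, then*
$$\mathbb E\sum_{j\in S\setminus Z}|Q_j(Z)|\le\frac{(|S|-z)\,r}{z+1}.$$

*Proof.* The greedy algorithm rejects an element exactly when earlier available elements span it. A rejected element thus stays rejected when more elements become available, which gives part 1.

For part 2, choose $j$ uniformly from $S\setminus Z$ and let $Y=Z\cup\{j\}$. Given $Y$, the region $j$ is uniform in $Y$. Since $B(Y)$ contains at most $r$ copies, $\mathbb E|Q_j(Z)|\le r/(z+1)$. ∎

**Lemma 3.** *Let $r\le\Delta K$, $0<\gamma<1/2$ and $\rho=\lceil4\Delta/\gamma^2\rceil$. In time $O^*(2^{H(\gamma)K})$ one can list at most $2^{H(\gamma)K}$ pairs $C\subseteq E\subseteq[n]$ with $|E\setminus C|\le2\rho K$. For every pair some basis lies between $C$ and $E$, and for at least one pair a robust optimum does.*

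*Proof.* For each $Z$ with $|Z|\le\gamma K$, define
$$J=\{j\notin Z:|Q_j(Z)|\le\rho\},\qquad C=B(Z)\cap B(Z\cup J),\qquad E=B(Z)\cup\bigcup_{j\in J}Q_j(Z).$$
By Lemma 2, $|B(Z)\setminus C|=|B(Z\cup J)\setminus B(Z)|\le\rho K$. Hence $|E\setminus C|\le2\rho K$.

If $Z\subseteq S\subseteq Z\cup J$, then $B(S)\subseteq E$ by Lemma 2. Also $C\subseteq B(S)$, because the elements of $C$ are available for $S$ and are not rejected even for $Z\cup J$. We list $(C,E)$ after identifying copies with their originals.

It remains to find a listed $Z$ with $Z\subseteq S^*\subseteq Z\cup J$. If $\sigma\le\gamma K$, take $Z=S^*$. Otherwise Lemma 2 gives $Z_0\subseteq S^*$ of size $\lfloor\gamma K/2\rfloor$ with
$$\sum_{j\in S^*\setminus Z_0}|Q_j(Z_0)|\le2\Delta K/\gamma.$$
At most $\gamma K/2$ of these summands exceed $\rho$. Add their regions to $Z_0$ to obtain $Z$. By part 1 of Lemma 2, all remaining regions of $S^*$ lie in $J$. ∎

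#### 2.2.2 A Subexponential Algorithm

We use the following result of a recent preprint as a black box.

**Theorem A** ([24, Corollary 2]). *For every $\varepsilon>0$, the satisfying assignments of a 3-CNF formula with $N$ variables can be counted in time $O(2^{\varepsilon N})$.*

By introducing one variable per gate, we can also count the accepted inputs of a fan-in-two Boolean circuit with $N$ inputs and gates in this time. Adding the costs one at a time would take order $K\log K$ gates, which is too many for Theorem A. The next lemma avoids this.

**Lemma 4.** *Fix an integer $b$. Given nonnegative integers $a_1,\dots,a_N\le N^b$ and $\theta$, one can construct in polynomial time a circuit of size $O(N)$ that tests $a^ty=\theta$ for $y\in\{0,1\}^N$.*

*Proof.* A balanced tree of adders counts the ones among $m$ bits with $O(m)$ gates. Write the coefficients with $2b+1$ digits in base $g=\lceil\sqrt N\rceil$. For each position $h$ and digit $v$, compute the number $n_{h,v}$ of indices $i$ such that $y_i=1$ and $a_i$ has digit $v$ at position $h$. This takes $O(N)$ gates per position. Now $a^ty=\sum_{h,v}vg^hn_{h,v}$ is a sum of $O(\sqrt N)$ products of $O(\log N)$-bit numbers, so $o(N)$ further gates suffice. ∎

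**Theorem 1.** *Fix $\Delta$ and $\varepsilon>0$, and let $W\le K^\Delta$. The robust problem can be solved in randomized time $O^*(2^{\varepsilon K})$*

1. *for shortest path, $s$-$t$-min-cut and perfect matching, if $n\le\Delta K$;*
2. *for representative selection and spanning tree, if $r\le\Delta K$.*

*Proof.* In case 1, set $C=\emptyset$ and $E=[n]$. In case 2, choose $\gamma$ with $H(\gamma)\le\varepsilon/2$ and process every pair from Lemma 3. Fix the items in $C$ to one and those outside $E$ to zero. This leaves a problem of the same type with $O(K)$ items.

Let $\pi$ be the incidence vector of $S$ in (1), and let $j(i)$ be the region of $i$. Apart from the constant $\sum_{i\in C}\underline c_i$, the objective is
$$G(x,\pi)=\sum_j\Big(\Gamma_j\pi_j+(1-\pi_j)\sum_{i\in C\cap P_j}d_i\Big)+\sum_{i\in E\setminus C}\big(\underline c_ix_i+d_ix_i(1-\pi_{j(i)})\big).$$
This is a linear form in the $O(K)$ bits $\pi_j$, $1-\pi_j$, $x_i$ and $x_i(1-\pi_{j(i)})$. Its coefficients are at most $\Delta KW$. Thus $G$ takes polynomially many values $\theta$, and Lemma 4 tests $G=\theta$ with $O(K)$ gates. Note that $G$ is nondecreasing in $x$.

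For four of the problems, feasibility also needs only $O(K)$ gates.

- For representative selection and perfect matching, count the chosen items in each class or at each vertex.
- For cuts, use one input bit for the side of each non-isolated vertex, fix the sides of $s$ and $t$, and compute $x$ from these bits.
- For paths, test that out-degree minus in-degree is $1$ at $s$, $-1$ at $t$ and $0$ elsewhere. Undirected edges receive an orientation bit. Every simple $s$-$t$ path passes this test, and every set that passes contains one.

Theorem A then finds the least attainable $\theta$.

For spanning trees we use Cut&Count [9]. The remaining graph is connected and has $O(K)$ edges, and we may minimize over its connected spanning subgraphs. Give each vertex a side bit, with one vertex fixed to zero, and require equal bits at the ends of each chosen edge. A subgraph with $\kappa$ components has $2^{\kappa-1}$ valid side assignments. This number is odd exactly when the subgraph is connected.

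Let $N$ be the length of $(x,\pi)$ and draw $\omega$ uniformly from $[2N]^N$. For all $\theta,\theta'$, count the valid assignments with $G=\theta$ and $\omega^t(x,\pi)=\theta'$. An odd count certifies a connected solution of value $\theta$. By the isolation lemma [20], with probability at least $1/2$ exactly one optimal pair $(x,\pi)$ has minimum $\omega$-weight. In that event an odd count occurs at the optimal $\theta$.

All circuits have size at most $aK$, where $a$ depends only on $\Delta$ and $\gamma$. Applying Theorem A with exponent $\varepsilon/(2a)$ completes the proof. ∎

### 2.3 Unbounded Costs

The encoding above loses its linear size when the costs are large. We now give direct algorithms whose running time is polynomial in $\log W$.

#### 2.3.1 Shortest Path and Representative Selection

An (algebraic branching) *program* is an acyclic digraph with a source and a sink, in which each arc is labelled by a variable $X_i$ or an integer. It computes the polynomial $f$ obtained by summing, over all source-sink paths, the product of the labels. It *describes* $\mathcal X$ if

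- for each $x\in\mathcal X$, the monomial $X^x=\prod_iX_i^{x_i}$ has a nonzero coefficient in $f$, and
- each monomial with a nonzero coefficient is divisible by $X^x$ for some $x\in\mathcal X$.

A program is *monotone* if all its integer labels equal 1. A nominal problem *has* a program if one describing $\mathcal X$ can be built in polynomial time.

We will cut a path of the program into a constant number of pieces and color the pieces. This device and the following second-moment argument come from lower bounds for branching programs [5, 2]. Such decompositions were used algorithmically in [21].

**Lemma 5.** *Let $\lambda\ge1$, $0<\delta<2^{-\lambda}$ and $m=\lceil2\lambda^2/(2^{-\lambda}-\delta)^2\rceil$. Suppose that $S_1,\dots,S_m$ have a union of size $k\ge1$, that $\sum_h|S_h|\le\lambda k$, and that $|S_h|\le2\lambda k/m$ for all $h$. Then the indices can be colored red and blue so that at least $\delta k$ elements of the union occur only in red sets, and at least $\delta k$ only in blue sets.*

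*Proof.* Color the indices independently and uniformly, and let $Y$ count the elements occurring only in red sets. An element lying in $a$ sets is counted with probability $2^{-a}$, so convexity gives $\mathbb EY\ge2^{-\lambda}k$.

The indicators of two elements are independent unless some set contains both, and every covariance is at most $1/4$. Hence
$$\operatorname{Var}Y\le\tfrac14\sum_h|S_h|^2\le\frac{\lambda^2k^2}{2m}\le\tfrac14(2^{-\lambda}-\delta)^2k^2 .$$
By Chebyshev's inequality, $\Pr[Y<\delta k]\le1/4$. The same holds for blue, so some coloring satisfies both requirements. ∎

**Theorem 2.** *For every $\Delta$ there is $\varepsilon=2^{-O(\Delta)}$ with the following property. If the nominal problem has a monotone program, then robust instances with $r\le\Delta K$ can be solved deterministically in time $O^*((2-\varepsilon)^K)$.*

*Proof.* Take $\lambda=3\Delta$, $\delta=2^{-\lambda-1}$ and $m$ as in Lemma 5. Put $\beta=(1-\delta)/(2-\delta)$, so that $1/3\le\beta\le1/2-\delta/4$. Call a set of regions *small* if it has at most $\beta K$ elements. We first evaluate $F$ on all small sets and their complements. This finds OPT unless $\beta K<\sigma<(1-\beta)K$, which we now assume.

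Enumerate all sequences of nodes $v_0,\dots,v_m$ that start at the source and end at the sink, and all red-blue colorings of $[m]$. There are polynomially many choices. For a small set $U$, give arcs labelled $X_i$ the length $c^U_i$ and all other arcs length zero. Let $a(U)$ be the sum of the distances from $v_{h-1}$ to $v_h$ over red $h$, and let $b(U)$ be the same sum over blue $h$.

For small $C$, define
$$\hat a(C)=\min\{\Gamma(U\setminus C)+a(U):\ U\supseteq C,\ U\text{ small}\}.$$
This is the minimum of $a(C)$ and of $\Gamma_j+\hat a(C\cup\{j\})$ over all $j\notin C$ for which $C\cup\{j\}$ is small. Thus the whole table, and the analogous table $\hat b$, can be computed in time $O^*(2^{H(\beta)K})$. We return the least of the evaluated values of $F$ and all numbers
$$\Gamma(C)+\hat a(C)+\hat b(C). \tag{2}$$

Suppose a finite value (2) is attained by sets $U,V\supseteq C$. Its budget terms sum to at least $\Gamma(U\cup V)$. The $m$ shortest paths form a source-sink path whose length under $c^{U\cup V}$ is at most $a(U)+b(V)$. As the program is monotone, the labels of this path contain a feasible solution. Hence (2) is at least $F(U\cup V)\ge\mathrm{OPT}$.

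Conversely, take a path with monomial $X^{x^*}$. At most $\Delta K\le\lambda\sigma$ of its arcs carry uncertain items from regions in $S^*$. Cut it into $m$ pieces with at most $\lceil\lambda\sigma/m\rceil\le2\lambda\sigma/m$ such arcs each, and let $S_h$ be the set of regions of these arcs in piece $h$. The union of the $S_h$ is $S^*$.

Color the pieces by Lemma 5, and let $U$ and $V$ be the unions of the red and blue sets. Both have size at most
$$(1-\delta)\sigma\le(1-\delta)(1-\beta)K=\beta K.$$
For $C=U\cap V$, the value (2) is therefore at most $\Gamma(S^*)+(c^{S^*})^tx^*=\mathrm{OPT}$. Finally, $1-H(\beta)=\Omega(\delta^2)$ gives the stated running time. ∎

**Corollary 1.** *Theorem 2 applies to representative selection and to shortest paths in directed or undirected graphs. If each region has at most two uncertain items, time $O^*(1.98^K)$ suffices. For at most three, time $O^*(1.996^K)$ suffices.*

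*Proof.* For representative selection, scan the classes item by item and store the number of items chosen in the current class. For shortest path, use the layered graph of $s$-$t$ walks with fewer edges than the graph has vertices. Both are monotone programs.

If regions have at most two or three uncertain items, the proof of Theorem 2 works with $\lambda=2$ or $\lambda=3$ and any $\delta<2^{-\lambda}$. Then $\beta$ approaches $3/7$ or $7/15$, and $2^{H(3/7)}<1.98$ and $2^{H(7/15)}<1.996$. ∎

#### 2.3.2 Spanning Tree

Here we guess most of $S^*$ at random and compute the rest. This is the monotone local search of Fomin, Gaspers, Lokshtanov and Saurabh [11].

Fix $0<\eta\le1/20$, let $k$ be the largest even integer at most $\eta K$, and put $p=4\Delta k$. Given $Z\subseteq[K]$, call the $M=K-|Z|$ other regions *free*. We only use sets $Z$ with $M\ge K/3+k$. Then $\binom M{i-1}\le3\eta\binom Mi$ for $1\le i\le k$, and so
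$$\sum_{i\le k-u}\binom Mi\le2(3\eta)^u\binom Mk\qquad(0\le u\le k). \tag{3}$$

An *extension procedure* takes such a set $Z$ and always returns an upper bound on OPT. If $K/3\le\sigma\le2K/3$ and $Z$ is a uniformly random $(\sigma-k)$-subset of $S^*$, it must return OPT with probability at least $1/20$.

**Lemma 6.** *An extension procedure with running time $O^*\big(\tau2^{-k}\binom Mk\big)$, where $\tau\ge1$, yields a randomized algorithm with running time $O^*(\tau2^{(1-\eta)K})$.*

*Proof.* Evaluate $F$ on all sets of size at most $K/3$ or at least $2K/3$, in time $O^*(2^{0.92K})$. For each remaining candidate value of $\sigma$, run the procedure on $\lceil2^K/\binom Mk\rceil$ independent uniformly random $(\sigma-k)$-subsets $Z$ of $[K]$. For the correct value,
$$\Pr[Z\subseteq S^*]=\binom\sigma k\Big/\binom K{\sigma-k}=\binom Mk\Big/\binom K\sigma\ge2^{-K}\binom Mk .$$
Conditioned on this event, $Z$ is uniform among the $(\sigma-k)$-subsets of $S^*$. Some run therefore succeeds with constant probability. ∎

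**Theorem 3.** *For every $\Delta$ there is $\varepsilon=(2\Delta)^{-O(\Delta)}$ such that robust spanning tree instances with $r\le\Delta K$ can be solved in randomized time $O^*((2-\varepsilon)^K)$.*

*Proof.* We construct an extension procedure, using the copies and the sets $B(Z)$ and $Q_j=Q_j(Z)$ from Section 2.2.1. Delete loops and call the endpoints of uncertain edges *terminals*; the problem is nominal if there are none. A maximal forest of uncertain edges covers all terminals and extends to a spanning tree. Thus there are $N\le2r\le2\Delta K$ terminals.

Put $\ell=\lceil\log_2(2/\eta)\rceil$ and write mst for the minimum spanning tree cost. We first replace $B(Z)$ by an equivalent tree in which new edges can displace only a few candidates.

**Claim.** One can construct in polynomial time a rooted tree $T$ on the terminals, with edge costs, such that

(a) $\operatorname{mst}(B(Z)\cup I)-c(B(Z))=\operatorname{mst}(T\cup I)-c(T)$ for every set $I$ of copies from free regions;

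(b) the paths from any $2p$ or fewer terminals to the root contain at most $3\ell p$ distinct edges.

*Proof of Claim.* Insert the edges of $B(Z)$ in order of cost, and maintain a rooted tree on the terminals of each component. When an edge joins two components that both contain terminals, attach the root of the smaller tree to the root of the larger by an edge of the same cost. Break ties arbitrarily.

For every $\theta$, the edges of cost at most $\theta$ connect the same pairs of terminals in $B(Z)$ and in $T$. After adding the edges of $I$ of cost at most $\theta$, the two component counts differ by the number of terminal-free components, which is independent of $I$. In any connected graph, $\operatorname{mst}=\sum_{\theta=0}^\infty(\kappa_\theta-1)$, where $\kappa_\theta$ is the component count at threshold $\theta$. Comparing with $I=\emptyset$ proves (a).

Subtree sizes in $T$ at least double from child to parent. A path to the root thus has at most $\ell$ vertices of subtree size below $2^\ell$. Vertices with subtree size in $[2^i,2^{i+1})$ have disjoint subtrees, so there are at most $N/2^i$ of them. Hence at most $2N/2^\ell\le2\Delta\eta K\le p$ vertices have subtree size at least $2^\ell$. The paths in (b) contain at most $2p\ell+p\le3\ell p$ vertices, and at most that many edges. ◇

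Orient all edges arbitrarily. Let $A$ be the network matrix whose column for a copy is the signed incidence vector of the path in $T$ between its endpoints. Order the columns by region. For $D\subseteq T$ and a set $I$ of copies with $|I|=|D|$, the set $(T\setminus D)\cup I$ is a spanning tree exactly when $\det A[D,I]\ne0$.

An *exchange* is a triple $e=(S,I,D)$ such that $S$ is a set of free regions, $I\subseteq\bigcup_{j\in S}Q_j$, $|D|=|I|$ and $\det A[D,I]\neq0$. Its value is
$$v(e)=\Gamma(S)+c(I)-c(D).$$
By (a), every exchange satisfies $F(Z)+v(e)\ge F(Z\cup S)\ge\mathrm{OPT}$. If $Z\subseteq S^*$, then (a) and part 1 of Lemma 2 give an exchange with $S=S^*\setminus Z$ and $F(Z)+v(e)=\mathrm{OPT}$.

For the random $Z$ in the definition of an extension procedure, part 2 of Lemma 2 gives
$$\mathbb E\sum_{j\in S^*\setminus Z}|Q_j|\le\frac{k\Delta K}{K/3-K/20}=\frac{15}{17}p .$$
So this sum is at most $p$ with probability at least $2/17$. We call such a set $Z$ *good*.

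We find the best exchange by meeting in the middle [13]. A *half* is an exchange with $|S|=k/2$ and $\sum_{j\in S}|Q_j|\le p$. Since $A[D,I]$ has no zero row, each edge of $D$ lies on the path from an endpoint of $I$ to the root. By (b), there are at most $\sum_{i\le p}\binom{3\ell p}{i}\le(9\ell)^p$ candidates for $D$ given $I$. All halves can therefore be listed by testing at most
$$\binom M{k/2}(18\ell)^p \tag{4}$$
triples.

Enumerate $g\in[K]$ and $q_1,q_2\ge0$ with $q=q_1+q_2\le p$. Let $\mathcal H_1$ contain the halves with $S\subseteq[g]$ and $|I|=q_1$. Let $\mathcal H_2$ contain those with $S\cap[g]=\emptyset$ and $|I|=q_2$.

As in extensor coding [6], we combine halves using a $q\times|T|$ Vandermonde matrix $R$ with nodes $1,\dots,|T|$. All its $q\times q$ minors are nonzero. Write $R_D$ for the columns indexed by $D$. Introduce a variable for each region, copy and edge of $T$, and let $y^e$ be the product of the variables occurring in $e$. Define
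$$\Psi_\theta=\sum_{\substack{e_1\in\mathcal H_1,\ e_2\in\mathcal H_2\\v(e_1)+v(e_2)\le\theta}}y^{e_1}y^{e_2}\det A[D_1,I_1]\,\det A[D_2,I_2]\,\det(R_{D_1}\mid R_{D_2}).$$

Terms with $D_1\cap D_2\ne\emptyset$ vanish. In every other term, the monomial determines $S_1,S_2,I_1,I_2$ and $D=D_1\cup D_2$, and hence also $v(e_1)+v(e_2)$. Moreover, $\det(R_{D_1}\mid R_{D_2})=\pm\det R_D$, with the sign that the split $(D_1,D_2)$ has in the Laplace expansion of $\det A[D,I_1\cup I_2]$. Splits that do not give two halves contribute zero to that expansion. The coefficient of the monomial is therefore
$$\det A[D,I_1\cup I_2]\cdot\det R_D .$$
Thus $\Psi_\theta\not\equiv0$ certifies an exchange of value at most $\theta$. If $Z$ is good, then $\Psi_{\mathrm{OPT}-F(Z)}\not\equiv0$ for some $g,q_1,q_2$.

To evaluate $\Psi_\theta$ at a point, expand $\det(R_{D_1}\mid R_{D_2})$ along its first $q_1$ columns. This gives at most $2^p$ sums of the form
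$$\sum_{v(e_1)+v(e_2)\le\theta}\alpha_1(e_1)\alpha_2(e_2).$$
Each is computed by sorting $\mathcal H_2$ by value and taking prefix sums.

By the Schwartz–Zippel lemma, evaluation at random integers of polynomial length tests $\Psi_\theta\not\equiv0$ with exponentially small one-sided error. This property is monotone in $\theta$, so binary search finds the least such $\theta$ with polynomially many tests. We return $F(Z)$ plus the least $\theta$ for which any evaluation was nonzero. The success probability exceeds $1/20$.

By (3) and (4), the running time is
$$O^*\Big((36\ell)^{4\Delta k}(3\eta)^{k/2}\binom Mk\Big).$$
Since $\ell=O(\log(1/\eta))$, taking $\eta=(2\Delta)^{-a\Delta}$ for a large absolute constant $a$ gives $(36\ell)^{4\Delta}\sqrt{3\eta}\le1/2$. Lemma 6 completes the proof. ∎

### 2.4 A Meta-Algorithm for General Programs

In a program with negative labels, infeasible paths may cancel one another. Taking a minimum over paths, as in Theorem 2, is then invalid. We instead sum over paths, counting each exactly once.

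**Theorem 4.** *For every $\Delta$ there is $\varepsilon>0$ with the following property. If the nominal problem has a program, then robust instances with $r\le\Delta K$ can be solved in randomized time $O^*((2-\varepsilon)^KW)$.*

*Proof.* We again construct an extension procedure. Put $\lambda=4\Delta$ and $\delta=2^{-\lambda-1}$, and take $m$ from Lemma 5. Choose $\eta\le1/20$ with $(3\eta)^\delta\le2^{-m-2}$.

Given $Z$, replace each label $X_i$ by $\xi_iz^{c^Z_i}$. If $i$ is uncertain and lies in a free region $j$, add a parallel arc with label $\xi'_iz^{\underline c_i}$ and *mark* $j$. For $k\le q\le p$, consider the source-sink paths that have exactly $q$ marked arcs and whose set $S$ of marks has size $k$. Let $\Phi_q$ be the sum of their label products, each multiplied by $z^{\Gamma(S)}$.

Both $q$ and $S$ are determined by the monomial in $\xi,\xi'$. All paths with the same monomial are thus treated alike, and cancellations are preserved. Every surviving monomial comes from a monomial of $f$ with a nonzero coefficient. Its exponent of $z$ is therefore at least
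$$F(Z\cup S)-\Gamma(Z)\ge\mathrm{OPT}-\Gamma(Z).$$

Now let $Z$ be a random $(\sigma-k)$-subset of $S^*$, where $\sigma\ge K/3$. The number of uncertain items of $x^*$ in regions of $S^*\setminus Z$ is at least $k$ and has expectation at most $kr/\sigma\le3\Delta k$. It is at most $p$ with probability at least $1/4$. In that event, marking exactly these items in $X^{x^*}$ gives a surviving monomial with exponent $\mathrm{OPT}-\Gamma(Z)$.

Substitute random integers of polynomial length for $\xi,\xi'$, and return $\Gamma(Z)$ plus the least exponent of $z$ in any $\Phi_q$. By the Schwartz–Zippel lemma, this is an extension procedure. All polynomials below have degree $O^*(W)$ and coefficients of polynomial length, so fast multiplication performs each arithmetic operation in time $O^*(W)$.

It remains to compute $\Phi_q$. Fix positive integers $q_1,\dots,q_m\le\lceil q/m\rceil$ with sum $q$. Then $q_h\le2\lambda k/m\le k/2$. Each path splits uniquely into $m$ pieces such that piece $h$ has $q_h$ marked arcs and, for $h<m$, ends with a marked arc. We sum over the polynomially many sequences of endpoints of these pieces.

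For fixed endpoints, let $g_h(Y)$ be the sum of the label products of all possible pieces $h$ with mark set $Y$. Dynamic programming over the current node, the number of marked arcs and the mark set computes this table with $O^*(\sum_{i\le k/2}\binom Mi)$ operations. We need
$$\sum_{|S_1\cup\dots\cup S_m|=k}z^{\Gamma(S_1\cup\dots\cup S_m)}\prod_{h=1}^m g_h(S_h). \tag{5}$$

The *type* of a region $j$ in the union is $\{h:j\in S_h\}$. Group the terms of (5) by the number of regions of each type. There are at most $(k+1)^{2^m}$ groups, and only those with $|S_h|\le q_h$ for all $h$ contribute. The conclusion of Lemma 5 depends only on these numbers. Hence one coloring, found by trying all $2^m$, serves an entire group.

Fix a group and its coloring. A term is specified by three disjoint sets $Y_0,Y_1,Y_2$ of regions, together with their types. The types in $Y_1$ are entirely red, those in $Y_2$ are entirely blue, and those in $Y_0$ contain both colors. The term equals
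$$z^{\Gamma(Y_0)}\alpha_1(Y_0,Y_1)\,\alpha_2(Y_0,Y_2),$$
where $\alpha_1=z^{\Gamma(Y_1)}\prod_{h\text{ red}}g_h(S_h)$ and $\alpha_2$ is defined analogously.

For fixed $Y_0$, we enforce disjointness by inclusion–exclusion, as in [4]:
$$\sum_{Y_1\cap Y_2=\emptyset}\alpha_1\alpha_2=\sum_D(-1)^{|D|}\Big(\sum_{Y_1\supseteq D}\alpha_1\Big)\Big(\sum_{Y_2\supseteq D}\alpha_2\Big).$$
Here $Y_1$ and $Y_2$ range over sets disjoint from $Y_0$, with types in the prescribed numbers. Intersections and inclusions ignore types.

The inner sums are tabulated by enumerating the triples $(Y_0,Y_i,D)$ with $D\subseteq Y_i$, for $i=1,2$. The coloring guarantees $|Y_0|+|Y_i|\le(1-\delta)k$. By (3), the number of triples for each $i$ is at most
$$2^{(m+1)k}\cdot2(3\eta)^{\delta k}\binom Mk\le2\cdot2^{-k}\binom Mk .$$
This also bounds the work for the tables $g_h$, up to polynomial factors. Lemma 6 with $\tau=W$ finishes the proof. ∎

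**Corollary 2.** *Theorem 4 applies to assignment, perfect matching, spanning arborescences, and common bases of two matroids given by rational matrices.*

*Proof.* Determinants and Pfaffians have programs constructible in polynomial time [19, 18]. This remains true when the entries are integer linear forms, since an arc can be replaced by parallel paths of length two. For assignment and perfect matching, take the Pfaffian of the Tutte matrix. For arborescences, use the directed matrix-tree theorem. For common bases, take integer representations $A_1,A_2$ of full row rank and apply the Cauchy–Binet formula to $\det(A_1\operatorname{diag}(X)A_2^t)$. ∎

## 3 Conclusions and Further Research

We improved the $2^K$ bound of [12] for each of the four problems shown to be hard there, on classes of instances for which they remain APX-hard. Table 1 collects the results.

| Problem | $O^*(2^{\varepsilon K})$ for all $\varepsilon>0$, with $W\le K^\Delta$ | $O^*((2-\varepsilon)^K)$ for some $\varepsilon>0$, with $r\le\Delta K$ |
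|---|---|---|
| Representative selection | if $r\le\Delta K$ | arbitrary costs, deterministic |
| Spanning tree | if $r\le\Delta K$ | arbitrary costs |
| Shortest path | if $n\le\Delta K$ | arbitrary costs, deterministic |
| $s$-$t$-min-cut | if $n\le\Delta K$ | not covered |
| Assignment, perfect matching | if $n\le\Delta K$ | additional factor $W$ |
| Arborescence, linear matroid intersection | not covered | additional factor $W$ |

*Table 1: Running times obtained here. The middle column relies on Theorem A.*

Some access to the structure of the nominal problem is necessary, by the classical oracle lower bound for matroid parity [14, 17]. Take an even number $K$ of regions of size two, with $\underline c=0$ and all deviations and budgets equal to one. Consider the matroid whose bases are the $K$-subsets that are not unions of regions. Declaring any one such union to be a basis gives another matroid and lowers OPT. A nominal problem can be answered with $2K$ independence tests, so detecting the additional basis takes $\Omega(\binom K{K/2}/K)$ nominal calls. A meta-algorithm that only calls a nominal solver therefore cannot lower the base.

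Our algorithms are not intended for practical use, since the savings in Theorems 2–4 are small and the polynomial factors are large. We obtain no improvement when $r/K$ is unbounded. It also remains open whether Theorem 1 holds for arbitrary costs, and whether the base can be lowered for minimum cut and assignment with arbitrary costs.
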